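# Gradient Descent Converges Globally for Fourier Neural Operators of Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier Neural Operators (FNOs) are trained with the same small number of channels on coarse and on fine grids. Existing optimization theory does not explain why this works: it either assumes properties of the training trajectory, or needs a width that is polynomial in the number of grid points or in the inverse accuracy. We prove guarantees for gradient descent (GD) on deep FNOs with no assumption on the trajectory or on the eigenvalues of a kernel. Take any $n$ distinct input functions and any $n$ targets, all with square-integrable mixed first derivatives. With frequency cutoff $K$, the loss after $t\le K^2$ steps is $O(1/t)$, uniformly over all grids that resolve these frequencies and in the continuum. If all frequencies of the grid are kept, GD converges to zero loss. At the usual output scale, a width polylogarithmic in $K$ suffices. At a larger output scale, $O(\sqrt n)$ channels suffice, and this order is optimal for reaching zero loss. The reason is that the Jacobian of a randomly initialized FNO of finite width maps onto an infinite-dimensional function space.

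## 1 Introduction

Neural operators are used throughout scientific computing as surrogates for the solution maps of partial differential equations. Two common architectures are Deep Operator Networks (DONs) (Lu et al., 2021) and Fourier Neural Operators (FNOs) (Li et al., 2021). A main attraction of FNOs is that the grid can be refined without widening the network. Their approximation theory is well developed, but it does not say whether training finds good parameters.

Cisneros-Velarde, Shrimali and Banerjee (2025) studied this question for gradient descent (GD). They showed that a step of GD reduces the loss, provided that the iterates remain in a ball and that the averaged gradient of the model remains large enough. Whether GD reaches a global minimum, and at what width, remained open.

The obstacle is the size of the problem. Fitting $n$ functions on a grid of $R^d$ points means solving $nR^d$ equations, and the smallest eigenvalue of the tangent kernel tends to zero as $R$ grows. Arguments that compare the perturbation of the kernel with this eigenvalue need a width polynomial in $R$, and say nothing in the continuum.

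In this paper, **we prove that GD drives the loss of a deep FNO down at a rate independent of the resolution, and to zero when all frequencies of the grid are kept.** All layers are trained, with one constant step size. There are two versions of the result.

- **With a large output scale, $O(\sqrt n)$ channels suffice** (Theorem 3). At fixed depth, no smaller order can reach zero loss (Proposition 1).
- **With the usual output scale and independent Gaussian weights, a width polylogarithmic in the frequency cutoff suffices** (Theorem 4). In particular, loss $\varepsilon$ is reached at width $\mathrm{polylog}(1/\varepsilon)$ on all sufficiently fine grids.

**The key new fact is that the Jacobian of a finite-width FNO is onto a whole Sobolev space** (Theorem 2). It comes from the common practice of feeding the coordinates $x$ to the network. The coordinates are not periodic, so the hidden features jump across the faces of the cube. These jumps give the features a definite amount of energy at every frequency, which the spectral weights can use.

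**The challenge for the optimization** is that this Sobolev norm is stronger than the norm in the loss, so there is still no spectral gap. We show that GD nevertheless travels only a distance $O(\sqrt{\log T})$ in $T$ steps.

**The challenge at width $\sqrt n$** is that neither the features nor the activation derivatives can separate $n$ samples linearly. They must act together, and they are diagonal in different bases. We handle this with a Fredholm argument in one frequency variable at a time.

Our results concern the training loss, in a regime where the features change little. Their constants depend on the data in a way that we do not quantify. The exception is the width in Theorems 2 and 3, which depends only on $n$ and $d$.

**Paper Organization.** Section 2 discusses earlier work and Section 3 defines the learning problem. Section 4 gives a general convergence framework, which Section 5 applies to FNOs. Section 6 gives lower bounds and comparisons, and Section 7 concludes. The main proofs are in the appendices.

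**Notation.** We write $[n]=\{1,\dots,n\}$, $\Omega=[0,1]^d$, and $\mathrm i$ for the imaginary unit. Parameters carry the Euclidean norm $|\cdot|$, with a complex entry counted as two real ones. For $S\subseteq[d]$, $\partial_S$ differentiates once in each variable of $S$.

## 2 Related Work

**Neural operators.** Universal approximation for FNOs is due to Kovachki et al. (2021). Lanthaler et al. (2023) showed that spatial averaging is already enough nonlocality, and we use averages in a similar way to tell inputs apart. Statistical results are surveyed by Brugiapaglia et al. (2026).

For training, Xu et al. (2024) prove linear convergence for wide shallow branch–trunk operators, and list FNOs as an open case. Nguyen and Mücke (2024) analyze two-layer operators whose integral operator is fixed, at a width polynomial in the number of steps. In the FNO model of Cisneros-Velarde et al. (2025), the Fourier transform acts on the hidden coordinates. Ours acts on the spatial variable, as in Li et al. (2021).

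**Neural networks.** Tangent kernel proofs of global convergence (Jacot et al., 2018; Du et al., 2019) rest on a positive smallest eigenvalue, as does the recent analysis of noisy training by Tsipory et al. (2026). Ji and Telgarsky (2020) obtain polylogarithmic width for classification with a margin. The closest precedent for Theorem 3 is Bombari et al. (2022), who fit $N$ random data points with feedforward networks of width $\tilde O(\sqrt N)$. Like them, we use a mirrored last layer and the large output scale of Chizat et al. (2019).

**Techniques.** GD without a spectral gap is known in inverse problems as the nonlinear Landweber iteration (Hanke et al., 1995). Our Hessian estimate adapts that of Liu et al. (2020) to function space. The decay of Fourier coefficients under mixed smoothness is classical (Zaremba, 1968). Testing Fredholmness one variable at a time follows Douglas and Howe (1971), and Lemma 4 is a dimension count of the kind used by Sauer et al. (1991).

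## 3 Learning Fourier Neural Operators

For an integer resolution $R$, let $\mu_R$ be the uniform probability measure on $\{0,\frac1R,\dots,\frac{R-1}R\}^d$, and let $\Lambda_R=\mathbb Z^d\cap(-R/2,R/2]^d$. For $R=\infty$, let $\mu_\infty$ be Lebesgue measure on $\Omega$ and $\Lambda_\infty=\mathbb Z^d$. Fourier coefficients are $\hat a(k)=\int a(x)e^{-2\pi\mathrm ik\cdot x}d\mu_R(x)$.

The FNO with depth $L\ge3$, width $m$, cutoff $K$ and output scale $\gamma>0$ is
$$
\begin{aligned}
a^{(0)}(x)&=(u(x),x),\\
h^{(l)}(x)&=\frac1{\sqrt{m_{l-1}}}\Big(W^{(l)}a^{(l-1)}(x)+\operatorname{Re}\sum_{k\in\Lambda_R,\ |k|_\infty\le K}V^{(l)}(k)\,\hat a^{(l-1)}(k)\,e^{2\pi\mathrm ik\cdot x}\Big)+b^{(l)},\\
a^{(l)}(x)&=\phi(h^{(l)}(x)),\qquad l\in[L],\\
G_\theta(u)(x)&=\frac\gamma{\sqrt m}\,v^\top a^{(L)}(x).
\end{aligned}\tag{1}
$$
Here $m_0=d+1$ and $m_1=\dots=m_L=m$. The matrices $W^{(l)}$ are real, the multipliers $V^{(l)}(k)$ are complex matrices, and $b^{(l)},v\in\mathbb R^m$. Together they form $\theta$. We always take $2K\le R\le\infty$. If $R\le 2K+1<\infty$, we say that *all modes are kept*.

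Given pairs $(u_i,y_i)$, $i\in[n]$, GD runs $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$ on
$$
\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\int\big(G_\theta(u_i)-y_i\big)^2d\mu_R .
$$

Let $\mathcal A$ be the space of functions on $\Omega$ with $\partial_Sa\in L^2$ for every $S\subseteq[d]$. It contains $C^d(\Omega)$ and equals $H^1$ when $d=1$. No boundary condition is imposed.

**Assumption 1 (Data).** All $u_i$ and $y_i$ belong to $\mathcal A$, and the $u_i$ are distinct.

**Assumption 2 (Activation function).** The function $\phi$ is real analytic and not affine. At $\pm\infty$, $\phi'$ has finite limits and all higher derivatives tend to zero.

This covers GELU, SiLU, softplus and tanh. It implies that $\phi$ is not a polynomial and that each of its derivatives is bounded.

**Assumption 3 (Initialization).** Fix $\sigma_k\ge0$, $k\in\mathbb Z^d$, with $\sigma_0>0$ and $\sum_k\sigma_k^2<\infty$. The entries of $W^{(l)}$, $b^{(l)}$ and $v$ are $\mathcal N(0,1)$. The real and imaginary parts of the entries of $V^{(l)}(k)$ are $\mathcal N(0,\sigma_k^2)$. All are independent.

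We draw the multipliers for every $k$, and a network with cutoff $K$ uses those it retains. In the *mirrored* initialization, $m$ is even, and neuron $j+m/2$ of layer $L$ copies the incoming parameters of neuron $j$ and has $v_{j+m/2}=-v_j$. Then $G_{\theta_0}=0$. The copies are trained separately.

## 4 Optimization Convergence Framework

Let $\Theta$ and $\mathcal Y$ be real Hilbert spaces, with both norms written $|\cdot|$. Let $\mathcal Y$ carry a second inner product $\langle\cdot,\cdot\rangle_*$ whose norm satisfies $\|r\|\le|r|$. Let $G:\Theta\to\mathcal Y$ be continuously differentiable, and let $\Pi$ be the orthogonal projection onto the trainable parameters. We consider
$$
\mathcal L(\theta)=\tfrac12\|G(\theta)-y\|^2,\qquad \theta_{t+1}=\theta_t-\eta\,\Pi\nabla\mathcal L(\theta_t),
$$
and the ball $\mathcal B_\rho=\{\theta_0+\xi:\Pi\xi=\xi,\ |\xi|\le\rho\}$.

**Condition 1 (Solvability).** The map $DG(\theta_0):\Theta\to(\mathcal Y,|\cdot|)$ has a right inverse of norm at most $1/s$.

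**Condition 2 (Smoothness).** On $\mathcal B_\rho$, the derivative $DG$ is $\beta$-Lipschitz in the operator norm from $\Theta$ to $(\mathcal Y,|\cdot|)$. For some $M\ge s$, all $\theta\in\mathcal B_\rho$ and all $\xi\in\Theta$,
$$
\|DG(\theta)\xi\|\le M|\xi|,\qquad \|DG(\theta)(I-\Pi)\xi\|\le\frac MK|\xi| .\tag{2}
$$

**Theorem 1 (Global loss reduction).** *Let $T\ge1$ be an integer, and suppose that $T\le K^2$ or $\Pi=I$. Put $H=1+\log(T+1)$ and take $B>0$ with $sB\ge|G(\theta_0)-y|$. Assume Conditions 1 and 2 with*
$$
\rho=8B\sqrt H,\qquad 768\,\beta BH\le s,\qquad \eta\le\frac1{20M^2}.\tag{3}
$$

*(a) For $0\le t\le T$, we have $\theta_t\in\mathcal B_\rho$ and $\mathcal L(\theta_t)\le 2B^2/(\eta(t+1))$.*

*(b) Suppose that $\Pi=I$, that $|r|\le N\|r\|$ on $\mathcal Y$, and that $T\ge4N^2/(\eta s^2)$. Then (a) holds for every $t$, the loss decreases geometrically, and $\theta_t$ converges to a point of zero loss.*

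The proof is in Appendix A.

**Remark 1 (The spectral gap).** In (b), the tangent kernel may have eigenvalues as small as $s^2/N^2$. The requirement (3) depends on $N$ only through $\log N$. This is what removes the polynomial dependence on the resolution.

## 5 Optimization Analysis for FNOs

Assumptions 1–3 are in force from now on. Apart from $C_d$ and $p$ below, constants may depend on $d$, $L$, $\phi$ and $(\sigma_k)$.

**Theorem 2 (Solvability for FNOs).** *There is a constant $C_d$, depending only on $d$, with the following property. Let $m\ge C_d\sqrt n$ and $K=R=\infty$. For almost every initialization, mirrored or not, the derivative of $(G_\theta(u_i))_{i\in[n]}$ with respect to $V^{(L)}$ maps the square-summable multiplier sequences onto $\mathcal A^n$.*

**Theorem 3 (Convergence at optimal width).** *Let $m\ge C_d\sqrt n$ and use the mirrored initialization. For almost every draw there are $K_0,C,\eta_0>0$, depending on the draw and on the inputs, such that the following holds. Take any targets with $\max_i\|y_i\|_{\mathcal A}\le Y$, and let*
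$$
K_0\le K<\infty,\qquad 2K\le R\le\infty,\qquad \gamma\ge CY\log K,\qquad \eta=\eta_0/\gamma^2 .
$$
*Then*
$$
\mathcal L(\theta_t)\le\frac{CY^2}{t+1}\qquad\text{for }0\le t\le K^2 .
$$
*If all modes are kept, this holds for every $t$, and GD converges to a point of zero loss.*

**Theorem 4 (Convergence at the usual scale).** *Let $\gamma=1$ and use the independent initialization. There is an exponent $p=p(d,L)$ with the following property. For every data set and every $\delta\in(0,1)$ there are $K_0,C,\eta>0$ such that, whenever*
$$
K_0\le K<\infty,\qquad 2K\le R\le\infty,\qquad m\ge C(\log K)^p,
$$
*with probability at least $1-\delta$,*
$$
\mathcal L(\theta_t)\le\frac C{t+1}\qquad\text{for }0\le t\le K^2 .
$$
*If all modes are kept, then on the same event this holds for every $t$, and GD converges to a point of zero loss.*

These theorems are proved in Appendices C, D and E.

**Remark 2 (The benefit of width).** Taking $K$ of order $\varepsilon^{-1/2}$ in Theorem 4 gives loss $\varepsilon$ after $O(1/\varepsilon)$ steps. Thus a large width $m$ supports training down to loss $\exp(-cm^{1/p})$. The step size does not depend on $m$, $K$ or $R$.

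**Remark 3 (Exact interpolation in the continuum).** At a mirrored initialization with $K=R=\infty$, Theorem 2 and the implicit function theorem show that the attainable outputs contain a ball around $0$ in $\mathcal A^n$. Rescaling $v$ gives all of $\mathcal A^n$. So an FNO with $O(\sqrt n)$ channels and no cutoff can match $n$ arbitrary targets in $\mathcal A$ at every point of $\Omega$.

## 6 Comparison with DONs and Feedforward Neural Networks

**Proposition 1 (Necessary width).** *Let $R<\infty$ and $m\ge d+1$. For Lebesgue-almost every choice of the $nR^d$ target values on the grid, no parameter vector has zero loss in either of the following cases.*

*(a) The model is the FNO (1), with any cutoff, and $5Lm^2<n$.*

*(b) The model is a DON as in Cisneros-Velarde et al. (2025), with $L$-layer branch and trunk networks of width $m$ and any latent dimension, and $nm+2Lm^2<nR^d$.*

*Proof.* The image of a $C^1$ map from a Euclidean space of lower dimension is a null set. The FNO has at most $Lm^2(2R^d+1)+(L+1)m\le5Lm^2R^d$ real parameters. The training outputs of the DON depend on the first branch layer only through $nm$ preactivations. They depend on the two final linear layers only through their $m\times m$ product. Hence they are a $C^1$ function of at most $nm+2Lm^2$ numbers. ∎

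At fixed $d$ and $L$, part (a) and Theorem 3 show that the least width at which GD can train an FNO to zero loss is $\Theta(\sqrt n)$. By part (b), a DON needs a width polynomial in $R$. The same count applies to a feedforward network with input $(u,x)$. The FNO differs because its number of parameters grows with the number of frequencies at fixed width. Our theorems show that GD can use these parameters.

## 7 Conclusion

We proved that GD trains deep FNOs at a resolution-independent rate, and we determined the order of the width needed for zero loss. Three questions remain open: whether $O(\sqrt n)$ channels suffice at the usual output scale, how the constants depend on the separation of the inputs, and whether the results extend to discontinuous inputs.

## Appendix A. Optimization Convergence Analysis for Section 4

Write $r_t=G(\theta_t)-y$, $\Delta_t=\theta_{t+1}-\theta_t$, $J_t=DG(\theta_t)$ and $\epsilon=\beta\rho/s$. By (3), $\epsilon\rho\le B/12$ and $\epsilon\le1/96$. Let $J_0^+$ be the minimal-norm right inverse of $J_0$. Its norm is at most $1/s$, and $J_0^+J_0$ is the orthogonal projection onto its range. We track $\xi_t=J_0^+r_t$, which satisfies $|\xi_0|\le B$.

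**One step.** Suppose that $\theta_t\in\mathcal B_{3\rho/4}$ and $\|r_t\|\le\|r_0\|$. Then $|\Delta_t|\le\eta MsB\le B/20$, so the step stays in $\mathcal B_\rho$. We have $r_{t+1}=r_t+\bar J\Delta_t$, where $\bar J$ is the average of $DG$ along the step. Also $\langle r_t,J_t\Delta_t\rangle_*=-|\Delta_t|^2/\eta$ and $\beta\|r_0\|\le\beta sB\le M^2$. Therefore
$$
\|r_{t+1}\|^2\le\|r_t\|^2-\Big(\frac2\eta-\beta\|r_0\|-M^2\Big)|\Delta_t|^2\le\|r_t\|^2-\frac{|\Delta_t|^2}\eta .\tag{4}
$$

The operator $J_tJ_0^+$ is within $\epsilon$ of the identity, so $J_t$ has a right inverse of norm at most $2/s$. Applying it to $(J_0-J_t)\xi_t$ gives a vector $\xi_t'$ with
$$
J_t\xi_t'=r_t,\qquad|\xi'_t-\xi_t|\le2\epsilon|\xi_t|.\tag{5}
$$
If moreover $|\xi_t|\le2B$, then $|\xi'_t|\le3B$, and (2) gives
$$
2\langle\xi'_t,\Delta_t\rangle=-2\eta\|r_t\|^2+2\eta\langle r_t,J_t(I-\Pi)\xi'_t\rangle_*\le-\eta\|r_t\|^2+\frac{9\eta M^2B^2}{K^2}.
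$$
The last term is absent when $\Pi=I$. Finally, $\xi_{t+1}=\xi_t+J_0^+J_0\Delta_t+e_t$ with $|e_t|\le\epsilon|\Delta_t|$. Expanding the square and using (5),
$$
|\xi_{t+1}|^2\le|\xi_t|^2-\eta\|r_t\|^2+\frac{9\eta M^2B^2}{K^2}+12\epsilon B|\Delta_t|+2|\Delta_t|^2 .\tag{6}
$$

**Proof of (a).** We show by induction that $|\xi_t|\le2B$, that $\sum_{\tau<t}|\Delta_\tau|\le\rho/4$, and that the loss is nonincreasing. Assume this up to some $t\le T$. Then (4) and (6) hold for all $\tau\le t$. We have $\sum_{\tau\le t}|\Delta_\tau|\le\rho/2$, and (4) gives $\sum_{\tau\le t}|\Delta_\tau|^2\le\eta\|r_0\|^2\le B^2/20$. Summing (6), with $t+1\le2K^2$ if $\Pi\ne I$, yields
$$
|\xi_{t+1}|^2+\eta\sum_{\tau\le t}\|r_\tau\|^2\le\Big(1+\frac9{10}+\frac12+\frac1{10}\Big)B^2\le4B^2 .\tag{7}
$$
By (4) and summation by parts,
$$
\sum_{\tau\le t}(\tau+1)|\Delta_\tau|^2\le\eta\sum_{\tau\le t}\|r_\tau\|^2\le4B^2 .
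$$
Since $\sum_{\tau\le T}1/(\tau+1)\le H$, the Cauchy–Schwarz inequality gives $\sum_{\tau\le t}|\Delta_\tau|\le2B\sqrt H=\rho/4$. This closes the induction. The loss bound follows from (7) and monotonicity.

**Proof of (b).** Put $\sigma=s/(2N)$. While $\theta_t\in\mathcal B_{3\rho/4}$, (5) gives
$$
\|r_t\|^2=\langle\nabla\mathcal L(\theta_t),\xi_t'\rangle\le|\nabla\mathcal L(\theta_t)|\,\|r_t\|/\sigma .
$$
With (4), this yields
$$
\|r_{t+1}\|^2\le(1-\eta\sigma^2)\|r_t\|^2,\qquad \|r_t\|-\|r_{t+1}\|\ge\frac\sigma2|\Delta_t| .
$$
Since $\eta\sigma^2T\ge1$, the length travelled after time $T$ is at most $2\|r_T\|/\sigma\le4B\le\rho/2$. By induction the iterates stay in $\mathcal B_{3\rho/4}$ forever, and they converge to a point of zero loss. The bound in (a) persists because $e^{-(t-T)/T}\le(T+1)/(t+1)$ for $t\ge T$. ∎

## Appendix B. The Function Space

Functions may be complex valued in this appendix. Give $H^1[0,1]$ the squared norm $|a(0)|^2+\int|a'|^2$. The map $a\mapsto(a(0),a')$ identifies it with $\mathbb C\oplus L^2$. We norm $\mathcal A$ as the $d$-th Hilbert tensor power:
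$$
\|a\|_{\mathcal A}^2=\sum_{S\subseteq[d]}\int|\partial_Sa(x_S,0)|^2dx_S .
$$
Polynomials are dense, and tensor products of bounded maps are bounded. In particular, freezing some variables is a bounded map into the corresponding space in the other variables. It is $\frac12$-Hölder in the frozen values, in operator norm. The space $\mathcal A^m$ carries the Hilbert sum norm.

**Lemma 1 (Products and compositions).** *We have $\|ab\|_{\mathcal A}\le C\|a\|_{\mathcal A}\|b\|_{\mathcal A}$, and a function in $\mathcal A$ without zeros has its reciprocal in $\mathcal A$. If $\psi$ is real analytic on $\mathbb R$, then $h\mapsto\psi(h)$ is analytic on the real elements of $\mathcal A$, and*
$$
\|\psi(h)\|_{\mathcal A}\le C(1+\|h\|_{\mathcal A})^d\max_{0\le j\le d}\ \sup_{h(\Omega)}|\psi^{(j)}| .\tag{8}
$$

*Proof.* The restriction $F(x,x')\mapsto F(x,x)$ is bounded from $H^1\otimes H^1$ to $H^1$, because $|\partial_1F(x,x)|^2\le2\|\partial_1F(x,\cdot)\|_{H^1}^2$ and likewise for $\partial_2$. Its $d$-th tensor power sends $a\otimes b$ to $ab$.

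For $z\notin[0,1]$, the function $x_s-z$ is invertible in $\mathcal A$. Since polynomials are dense, every character of $\mathcal A$ is therefore a point evaluation, and the spectrum of $h$ is $h(\Omega)$. This gives the reciprocal, and the holomorphic functional calculus gives analyticity.

For (8), it suffices to treat smooth $h$. The derivative $\partial_S\psi(h)$ is a sum of terms $\psi^{(j)}(h)\,\partial_{S_1}h\cdots\partial_{S_j}h$ over partitions of $S$. Each $|\partial_{S_\nu}h|$ is bounded by a function of $x_{S_\nu}$ alone whose $L^2$ norm is at most $C\|h\|_{\mathcal A}$. The sets $S_\nu$ are disjoint, so the integral of the product factorizes. ∎

We next normalize the Fourier coefficients. In one variable, put $w_0^R=1$, and for $k\ne0$ put
$$
w_k^R=\frac1{R(1-e^{-2\pi\mathrm ik/R})},\qquad w_k^\infty=\frac1{2\pi\mathrm ik}.
$$
Then $|w_k^R|\le1/(4|k|)$ for $0\ne k\in\Lambda_R$. In $d$ variables, put $w_k^R=\prod_sw^R_{k_s}$ and
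$$
e_k^R=w_k^Re^{2\pi\mathrm ik\cdot x},\qquad \ell_k^R(a)=\hat a(k)/w_k^R .
$$
We omit the superscript when $R=\infty$.

By Parseval's identity, $q\mapsto\sum_kq_ke_k^R$ is bounded from $\ell^2(\Lambda_R)$ to $\mathcal A$, uniformly in $R$. For $R=\infty$ its range is $\mathcal A_{\rm per}$, the analogue of $\mathcal A$ on the torus. Let $\bar{\mathbb Z}=\mathbb Z\cup\{\infty\}$ be the one-point compactification. The set $\bar{\mathbb Z}^d$ is both compact and countable.

**Lemma 2 (Fourier coefficients).** *The functionals $\ell_k^R$ are bounded on $\mathcal A$, uniformly in $k$ and $R$. They extend, for $R=\infty$, to nonzero complex measures $\ell_k$, $k\in\bar{\mathbb Z}^d$, such that $k\mapsto\ell_k(a)$ is continuous for every $a\in\mathcal A$. Moreover, $\sup_{k\in\Lambda_R}|\ell^R_k(a)-\ell_k(a)|\to0$ as $R\to\infty$.*

*Proof.* In one variable and for $k\neq0$, integration and summation by parts give
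$$
\ell_k(a)=\int_0^1a'(x)\big(e^{-2\pi\mathrm ikx}-1\big)dx,\qquad
\ell_k^R(a)=\int_0^1a'(x)\big(e^{-2\pi\mathrm ik\lceil Rx\rceil/R}-1\big)dx .
$$
These are uniformly bounded, as are the averages $\ell_0^R$. As $|k|\to\infty$, we have $\ell_k(a)\to\ell_\infty(a):=a(0)-a(1)$.

The functional $\ell_k^R-\ell_k$ has norm $O((1+|k|)/R)$. For a polynomial $a$, one more integration and summation by parts shows that $\ell_k^R(a)-\ell_k(a)$ is also $O(1/|k|)$. It is therefore $O(R^{-1/2})$, uniformly in $k$. Tensor products and density give the general statement. ∎

It follows that the spectral convolution satisfies, uniformly in $R$ and $m$,
$$
\Big\|\sum_kV(k)\hat a(k)e^{2\pi\mathrm ik\cdot x}\Big\|_{\mathcal A^m}\le C\Big(\sum_k\|V(k)\|_{\rm op}^2\Big)^{1/2}\|a\|_{\mathcal A^m}.\tag{9}
$$

Let $I_R$ be the orthogonal projection of $\mathcal A$ whose kernel consists of the functions vanishing on the grid, and let $I_\infty=I$. In one variable, $I_R$ is piecewise linear interpolation, continued as a constant on the last cell. Thus $I_R\to I$ strongly. For a bounded function $F$ from frequencies to $n\times n$ matrices, define an operator on $\mathcal A^n$ by
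$$
E^R(F)=\sum_{k\in\Lambda_R}F(k)\otimes(I_Re_k^R)(I_Re_k^R)^* .
$$
Its norm is at most $C\sup_k\|F(k)\|_{\rm op}$.

**Lemma 3 (Multipliers).** *If $F$ is continuous on $\bar{\mathbb Z}^d$, then $E^\infty(F)$ lies in the norm closure of $M_n(\mathbb C)\otimes(\mathbb CI+\text{compacts})^{\otimes d}$. Also $\|E^R(F)-I_RE^\infty(F)I_R\|_{\rm op}\to0$.*

*Proof.* By uniform approximation and tensor products, it suffices to take $n=d=1$, with $F$ either the indicator of an integer $k$ or the constant $1$. In the first case the operators have rank one, and $I_Re_k^R\to e_k$.

For the second case, let $\varepsilon_k$ equal $e^{2\pi\mathrm ikj/R}$ on the $j$-th cell for $j<R$, and $0$ on the last cell. For $R=\infty$, let $\varepsilon_k=e^{2\pi\mathrm ikx}$. In $\mathbb C\oplus L^2$ we have $I_Re_0^R=(1,0)$ and $I_Re_k^R=(w_k^R,\varepsilon_k)$ for $k\ne0$. Also $I_R=1\oplus\sum_{k\in\Lambda_R}\varepsilon_k\varepsilon_k^*$. Hence
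$$
E^R(1)-I_R=\begin{pmatrix}\sum_{k\ne0}|w_k^R|^2&z_R^*\\ z_R&-\varepsilon_0\varepsilon_0^*\end{pmatrix},\qquad z_R=\sum_{k\neq0}\overline{w_k^R}\,\varepsilon_k .
$$
This operator has finite rank. Since $|w_k^R|\le1/(4|k|)$, it converges in norm to its value at $R=\infty$. Both claims follow. ∎

## Appendix C. Solvability for FNOs

We regard each hidden channel as an element of $\mathcal A^n$, with one coordinate per sample, and multiply coordinatewise. For finite families of *features* $a=(a_c)$ and *gates* $D=(D_j)$ in $\mathcal A^n$, define
$$
T^RQ=\sum_{j,c}\sum_{k\in\Lambda_R}Q_{jc}(k)\,I_R\big(D_j\,\ell_k^R(a_c)\,e_k^R\big),\qquad\Gamma^R(a,D)=T^R(T^R)^*,
$$
for complex square-summable $Q$. If $a_c=a_c^{(L-1)}$ and $D_j=v_j\phi'(h_j^{(L)})$, the derivative of $(I_RG_\theta(u_i))_i$ with respect to $V^{(L)}$ is $\frac\gamma m\operatorname{Re}T^R$. A right inverse of $T^R$ therefore gives a right inverse of this derivative.

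Call $(a,D)$ *complete* if $T^\infty$ is onto, or equivalently if $\Gamma^\infty(a,D)$ is invertible. Completeness is an open condition, and it depends on the gates only through their linear span. Writing $M_D$ for multiplication by $D$, we have
$$
\Gamma^\infty(a,D)=\sum_jM_{D_j}E^\infty(F)M_{D_j}^*,\qquad F(k)=\sum_c\ell_k(a_c)\ell_k(a_c)^* .\tag{10}
$$

In the rest of this appendix, $K=R=\infty$.

### C.1 Generic features

The incoming parameters of a finite set of neurons range over a separable Hilbert space, from which we drop the coordinates of variance zero. It carries the product Gaussian measure of Assumption 3.

**Lemma 4 (No common zeros).** *Let $g(\omega,x)$ be real valued, with $\omega$ in such a space and $x\in X\subseteq\mathbb R^e$. Suppose that each $g(\cdot,x)$ is analytic and not identically zero. Suppose that $g$ and all its $\omega$-derivatives are jointly continuous, and locally $\frac12$-Hölder in $x$, locally uniformly in $\omega$. If $\omega_1,\dots,\omega_q$ are independent draws and $q>2e$, then almost surely no $x$ satisfies $g(\omega_1,x)=\dots=g(\omega_q,x)=0$.*

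*Proof.* At each zero of $g$, some iterated coordinate derivative $\tilde g$ of $g$ in $\omega$, possibly $g$ itself, vanishes while some $\partial_s\tilde g$ does not. So the zero set is covered by countably many sets $\{(\omega,x)\in U\times X':\tilde g=0\}$. Here $U$ is a ball, $X'$ is bounded, and on $U\times X'$ we have $|\partial_s\tilde g|\ge c>0$ and a uniform Hölder bound. Integrating in coordinate $s$ shows that $\{\omega\in U:|\tilde g(\omega,x)|\le t\}$ has probability $O(t)$.

Fix one such set for each of the $q$ draws. Cover the intersection of their sets $X'$ by $O(\varepsilon^{-e})$ pieces of diameter at most $\varepsilon$. The probability of a common zero in a given piece is $O(\varepsilon^{q/2})$. Sum over the pieces and let $\varepsilon\to0$. ∎

For $e=0$, the lemma says that a nonzero analytic function is almost surely nonzero. We also need a classical fact about ridge functions. If $c_1,\dots,c_r$ are distinct and the $\Psi_i$ are smooth, then
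$$
\sum_i\Psi_i(b+tc_i)=0\ \text{ for all }b,t\quad\Longrightarrow\quad\Psi_i^{(r-1)}\equiv0\ \text{ for all }i .\tag{11}
$$
To see this, apply $\prod_{i'\ne i}(\partial_t-c_{i'}\partial_b)$.

**Lemma 5 (Features).** *Let $m\ge4d+1$. Almost surely:*

*(a) for each sample $i$ and each $l<L$, the map $x\mapsto a_i^{(l)}(x)$ is injective on $\Omega$;*

*(b) for each $1\le l<L$, the means of the first channel of layer $l$ are different for different samples;*

*(c) for every $k\in\bar{\mathbb Z}^d$, any $\min(m,n)$ rows of the $n\times m$ matrix $A(k)=(\ell_k(a^{(L-1)}_{ic}))_{i,c}$ are linearly independent.*

*Proof.* In each part we condition on the earlier layers.

(a) This holds for $l=0$. If it holds for $l-1$ and $x\ne x'$, a neuron of layer $l$ can take any two preactivation values at $x$ and $x'$. Hence $\phi(h(x))-\phi(h(x'))$ is a nonzero analytic function of its parameters. Apply Lemma 4 to the set of pairs $x\ne x'$, with $e=2d$.

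(b) By Lemma 4, it suffices to find parameters that separate a given pair $i\ne i'$. For $l=1$, suppose that $\int\phi(b+w\cdot(u(x),x))\,dx$ agrees for $u_i$ and $u_{i'}$, for all $w$ and $b$. Differentiate in $w$ at $0$. No derivative of $\phi$ vanishes identically, so the images of Lebesgue measure on the two graphs have the same moments. They are then equal, and $u_i=u_{i'}$, a contradiction. For $l>1$, use the preactivation $b+tc_i$, where the $c_i$ are the distinct means in the previous layer. It is available through the zero frequency.

(c) Let $c_i$ be the distinct means in layer $L-2$. A neuron of layer $L-1$ can have preactivation $h_i=b+tc_i+w\cdot a_i^{(L-2)}$. We claim that the vectors $(\ell_k(\phi(h_i)))_i$ span $\mathbb C^n$ as $b,t,w$ vary.

Otherwise, (11) gives an $i$ with $\ell_k(\phi^{(n-1)}(b+w\cdot a_i^{(L-2)}))=0$ for all $b$ and $w$. Differentiating in $w$ at $0$ shows that $\ell_k$ annihilates all polynomials in the channels of $a_i^{(L-2)}$. By (a) and the Stone–Weierstrass theorem, these are dense in $C(\Omega)$. This is impossible, because $\ell_k$ is a nonzero measure.

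Thus each minor of $A(k)$ is a nonzero analytic function of the parameters of layer $L-1$. There are countably many pairs of a frequency and a minor, so almost surely none vanishes. ∎

### C.2 One complete group of neurons

Multipliers produce only periodic functions. The next lemma shows how the gates supply the rest.

**Lemma 6 (Boundary values).** *Let $g_1,\dots,g_q\in\mathcal A$. Suppose that for every $S\subseteq[d]$ and every $x\in\Omega$ with $x_S=0$, the matrix $(g_\nu(x+\epsilon))_{\epsilon\in\{0,1\}^S,\,\nu\in[q]}$ has rank $2^{|S|}$. Then every $y\in\mathcal A$ equals $\sum_\nu g_\nu\psi_\nu$ for some $\psi_\nu\in\mathcal A_{\rm per}$.*

*Proof.* Fix a point of the torus, and let $S$ be the set of its zero coordinates. Take a small box $U$ around it, with local coordinates $x_s\in(-r,r)$ for $s\in S$. For $\epsilon\in\{0,1\}^S$, let $\tau_\epsilon:U\to\Omega$ replace $x_s$, $s\in S$, by $|x_s|$ if $\epsilon_s=0$ and by $1-|x_s|$ if $\epsilon_s=1$. Composition with $\tau_\epsilon$ preserves mixed $H^1$ regularity, since it preserves $H^1$ in each variable.

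If $U$ is small, a fixed maximal minor of $(g_\nu\circ\tau_\epsilon)$ has no zero on $\bar U$. Cramer's rule and Lemma 1 then give functions $\psi_\nu$ of mixed $H^1$ regularity on $U$ with
$$
\sum_\nu(g_\nu\circ\tau_\epsilon)\,\psi_\nu=y\circ\tau_\epsilon\qquad\text{for all }\epsilon .
$$
Every point of $\Omega$ that represents $x\in U$ is one of the points $\tau_\epsilon(x)$. So the required identity holds over $U$. Combine these local solutions by a smooth partition of unity on the torus. ∎

From now on, fix the first $L-1$ layers as in Lemma 5, and let $a$ be the features of layer $L-1$. Put $q_d=(2d+1)2^d+2$.

**Lemma 7 (A complete group).** *There are parameters for $q_d\lceil n/(m-1)\rceil$ neurons of layer $L$ whose gates $\phi'(h_j)$ make $(a,D)$ complete.*

*Proof.* First consider preactivations $h^\nu_i(x)=b_\nu+w_\nu\cdot a_i(x)$. For each sample, the feature vectors at the points $x+\epsilon$ of Lemma 6 are distinct. Apply (11) along a direction that separates them. It shows that the functions $(w,b)\mapsto\phi'(b+w\cdot a_i(x+\epsilon))$ are linearly independent. The determinant formed from $2^{|S|}$ neurons is thus a nonzero analytic function of their parameters.

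Lemma 4, applied to $2d+1$ batches of $2^d$ neurons, gives $q_d-2$ preactivations whose gates satisfy the hypothesis of Lemma 6 for every sample. Add two constant preactivations with different values of $\phi'$.

Next, partition the samples into $\lceil n/(m-1)\rceil$ blocks of size at most $m-1$. For each block $\mathcal I$, Lemma 5(c) at $k=0$ gives a real vector $\zeta$ such that $(A(0)\zeta)_i=0$ exactly when $i\in\mathcal I$. Use the $q_d$ neurons with preactivations
$$
h_i^\nu(x)+t\,(A(0)\zeta)_i .
$$
As $t\to\infty$, their gates converge in $\mathcal A^n$, by (8) and Assumption 2. The limits equal $\phi'(h_i^\nu)$ for $i\in\mathcal I$. For $i\notin\mathcal I$, they equal one of the constants $\phi'(\pm\infty)$, independently of $\nu$. By taking differences, we see that their span contains $\mathbf 1_{\mathcal I}$ and every $\mathbf 1_{\mathcal I}\phi'(h^\nu)$.

These limiting gates are complete. Indeed, take a target supported on $\mathcal I$. By Lemma 6 we can write
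$$
y_i=\sum_\nu\phi'(h_i^\nu)\sum_kq_{i\nu}(k)e_k,\qquad i\in\mathcal I,
$$
with square-summable coefficients. The rows of $A(k)$ in $\mathcal I$ form a matrix $A_{\mathcal I}(k)$ that has full row rank and is continuous on the compact set $\bar{\mathbb Z}^d$. Its minimal-norm right inverses are therefore uniformly bounded. So the equations $A_{\mathcal I}(k)Q_\nu(k)=(q_{i\nu}(k))_{i\in\mathcal I}$ have a square-summable solution, which produces $y$.

Summing over the blocks gives every target. Since completeness is open, it also holds for some finite $t$. ∎

### C.3 Proof of Theorem 2

It remains to pass from one complete group to almost every choice of a few groups. Analyticity alone does not do this in infinite dimensions.

Let $\mathfrak B$ be the unital C\*-algebra of operators on $\mathbb C\oplus L^2$ of the form $(0\oplus M_f)+\text{compact}$, with $f\in C[0,1]$. It is an extension of $C[0,1]$ by the compact operators, so it is of type I. Its irreducible representations are the identity, denoted $\pi_\star$, and the characters $\pi_x$ with value $f(x)$, $x\in[0,1]$. Let $\mathfrak B_r$ be the norm closure of $M_n(\mathbb C)\otimes\mathfrak B^{\otimes r}$. For $z\in([0,1]\cup\{\star\})^r$, put $\pi_z=\mathrm{id}\otimes\pi_{z_1}\otimes\dots\otimes\pi_{z_r}$.

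We use two standard facts (Dixmier, 1977; Takesaki, 1979).

1. A positive element of a unital C\*-algebra is invertible if it is invertible in every irreducible representation.
2. The irreducible representations of a tensor product of type I algebras are the tensor products of irreducible representations.

Applying the first fact to $\mathfrak B_r$ modulo the compact operators gives the following criterion.

> **(F)** A positive element of $\mathfrak B_r$ is Fredholm if its image under every $\pi_z$ with fewer than $r$ stars is invertible.

For $r=0$, the underlying space is finite dimensional and every operator is Fredholm.

Let $\omega$ denote the incoming parameters of a group of the size in Lemma 7, and let $\Gamma_\omega$ be the operator (10) for its gates. On $H^1$, multiplication by a polynomial $f$ differs from $0\oplus M_f$ by a compact operator, because $(fa)'=fa'+f'a$. By density, $M_D\in\mathfrak B_d$ for all $D\in\mathcal A^n$. Moreover, $\pi_z(M_D)$ is multiplication by $D$ with the unstarred variables frozen.

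By Lemma 3, $E^\infty(F)\in\mathfrak B_d$, and $\pi_z(E^\infty(F))$ does not depend on the values of the unstarred coordinates. Hence $\Gamma_\omega\in\mathfrak B_d$. The operator $\pi_z(\Gamma_\omega)$ is analytic in $\omega$, and it is $\frac12$-Hölder in those coordinates, together with its $\omega$-derivatives. By Lemma 7, there is an $\omega$ for which it is invertible for every $z$.

We now reveal independent groups in stages $r=0,\dots,d$, with $2d+1$ groups per stage. We claim that after stage $r$, almost surely, the sum of the revealed operators $\Gamma_\omega$ is invertible under every $\pi_z$ with at most $r$ stars.

Condition on the earlier stages, and let $\Gamma_{\rm old}$ be their sum, which is zero if $r=0$. Fix the positions of $r$ stars, and write $z=z(x)$, where $x\in[0,1]^{d-r}$ lists the other coordinates. By induction and (F), each $\pi_{z(x)}(\Gamma_{\rm old})$ is Fredholm.

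Fix $x_0$, and take a small circle around $0$ that separates $0$ from the nonzero spectrum of $\pi_{z(x_0)}(\Gamma_{\rm old})$. For $x$ near $x_0$, the corresponding Riesz projection has constant finite rank and is $\frac12$-Hölder in $x$. Its range contains $\ker\pi_{z(x)}(\Gamma_{\rm old})$. Applying it to a basis of the kernel at $x_0$ gives a $\frac12$-Hölder basis $\xi_1(x),\dots,\xi_\kappa(x)$ of this range. If $\kappa=0$, there is nothing to prove near $x_0$. Otherwise, put
$$
g(\omega,x)=\det\big(\langle\pi_{z(x)}(\Gamma_\omega)\xi_\alpha(x),\xi_{\alpha'}(x)\rangle\big)_{\alpha,\alpha'\le\kappa}.
$$
This function is positive at the parameters of Lemma 7, so it satisfies the hypotheses of Lemma 4. Almost surely, then, for every $x$ near $x_0$, one of the new groups is positive definite on $\ker\pi_{z(x)}(\Gamma_{\rm old})$.

The image of the new sum under $\pi_{z(x)}$ is therefore injective. It dominates a positive Fredholm operator, so $0$ is not in its essential spectrum. Hence it is invertible. Finitely many neighborhoods and star patterns cover all $z$, which proves the claim.

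At $r=d$, the claim includes the identity representation, so the gates are complete. The factors $v_j$ are almost surely nonzero and do not change their span. We have used $m\ge4d+1$ and
$$
\frac m2\ge(d+1)(2d+1)\,q_d\Big\lceil\frac n{m-1}\Big\rceil ,
$$
where the factor $\frac12$ allows for mirroring. Both inequalities hold if $m\ge C_d\sqrt n$ for a suitable $C_d$. ∎

## Appendix D. Analysis for FNOs of Optimal Width

**Lemma 8 (Grids).** *If $(a,D)$ is complete, there are $\lambda,r,R_0>0$ such that $\Gamma^R(a',D')\succeq\lambda I_R$ for all $R_0\le R\le\infty$ and all $(a',D')$ whose members are within distance $r$ of those of $(a,D)$ in $\mathcal A^n$.*

*Proof.* The grid values of a product depend only on the grid values of its factors, so $I_RM_DI_R=I_RM_D$. By Lemmas 2 and 3, with $F$ as in (10),
$$
\Gamma^R(a,D)=\sum_jI_RM_{D_j}E^R(F)M_{D_j}^*I_R+o(1)=I_R\Gamma^\infty(a,D)I_R+o(1)
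$$
in operator norm. This proves the bound at $(a,D)$. The operator $T^R$ is bilinear in $(a,D)$ and bounded uniformly in $R$, so the bound extends to a neighborhood. ∎

To apply Theorem 1, let $\Theta$ contain multipliers for all $k\in\Lambda_R$, and extend the sum in (1) to all of them. Those with $|k|_\infty>K$ are zero in $\theta_0$ and are removed by $\Pi$. Put
$$
\mathcal Y=(I_R\mathcal A)^n,\qquad G(\theta)=(I_RG_\theta(u_i))_i,\qquad y=(I_Ry_i)_i,
$$
$$
|r|^2=2^d\sum_i\|r_i\|_{\mathcal A}^2,\qquad\|r\|^2=\frac1n\sum_i\|r_i\|^2_{L^2(\mu_R)} .
$$
Then $\|r\|\le|r|$, and the iteration of Section 4 is exactly GD on the FNO. For finite $R$, we also have $|r|\le CR^d\|r\|$. In one variable this is the usual bound for difference quotients, and it tensorizes.

If all modes are kept, then $\Pi=I$, and we take $N=CR^d$ and $T=\lceil4N^2/(\eta s^2)\rceil$. Otherwise we take $T=K^2$. In both cases $H=O(\log K)$, provided that $\eta s^2$ is bounded below.

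**Lemma 9 (Bounds in the loss norm).** *Suppose that $|v|$ and, for $l\in[L]$, the norms $\|W^{(l)}\|_{\rm op}$, $\sup_k\|V^{(l)}(k)\|_{\rm op}$ and $\|a_i^{(l)}\|_{\mathcal A^m}$ are at most $C_0\sqrt m$. Then (2) holds with $M=C\gamma$, where $C$ depends on $C_0$ but not on $m$, $K$ or $R$.*

*Proof.* By Parseval's identity, the linear part of each layer $l\ge2$ is bounded on $L^2(\mu_R)^m$. So is multiplication by $\phi'$. A perturbation of any $h^{(l)}$ therefore reaches the output with gain at most $C\gamma$.

A perturbation $\xi$ of the parameters of layer $l$ changes $h^{(l)}$ by at most $C|\xi|$ in $L^2(\mu_R)^m$. If $\xi$ involves only frequencies $|k|_\infty>K$, the bound improves to $C|\xi|/K$, because $|\hat a(k)|\le C\|a\|_{\mathcal A^m}/K$ there by Lemma 2. ∎

**Proof of Theorem 3.** By the proof of Theorem 2, the features and gates at initialization with $K=R=\infty$ are almost surely complete. As $K\to\infty$ with $R\ge2K$, the features and gates of the truncated network converge to them in $\mathcal A^n$. This follows layer by layer from Lemmas 1 and 2, using (9) for the tails of the square-summable multiplier sequences. Lemma 8 now gives Condition 1 for $K\ge K_0$, with $s=\gamma s_0$.

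By (8), (9) and Lemma 9, Condition 2 holds on $\mathcal B_1$ with $\beta=\gamma\beta_0$ and $M=\gamma M_0$. The constants $s_0,\beta_0,M_0$ do not depend on $K$, $R$, $\gamma$ or the targets.

Since $G(\theta_0)=0$, we may take $B=C'Y/\gamma$. Put $\eta_0=1/(20M_0^2)$. The inequalities $\rho\le1$ and $768\beta BH\le s$ hold once $\gamma\ge CY\log K$. Theorem 1 gives the result. ∎

## Appendix E. Analysis for FNOs at the Usual Scale

Here $\gamma=1$. Constants may depend on the data and on $\delta$, but not on $m$, $K$ or $R$.

### E.1 Solvability

**Lemma 10 (Wide limit).** *There are centered Gaussian measures $\nu_1,\dots,\nu_L$ on $\mathcal A^n$ with the following properties.*

*(a) Along every sequence $m,K\to\infty$ with $R\ge2K$, we have $\frac1m\sum_j\psi(h_j^{(l)})\to\int\psi\,d\nu_l$ in probability at initialization, for every continuous $\psi$ of polynomial growth.*

*(b) The support of $\nu_l$ contains the layer-$l$ preactivations of every finite-width network with $K=R=\infty$ whose multipliers are square-summable and vanish where $\sigma_k=0$.*

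*Proof.* Given layer $l-1$, the $h_j^{(l)}$ are independent centered Gaussians with covariance
$$
\mathbf 1\otimes\mathbf 1+\Sigma+\sum_k\sigma_k^2\big(U_k\Sigma U_k^*+U_k'\Sigma U_k'^*\big),\qquad\Sigma=\frac1{m_{l-1}}\sum_ca_c^{(l-1)}\otimes a_c^{(l-1)} .
$$
The sum runs over the retained frequencies, and $U_ka$, $U_k'a$ are the real and imaginary parts of $\hat a(k)e^{2\pi\mathrm ik\cdot x}$. These operators are uniformly bounded, and for fixed $k$ they converge as $R\to\infty$.

Suppose that $\Sigma$ converges in probability in trace norm to a deterministic limit, as is trivially true for $l=1$. Then so does the displayed covariance. The Gaussian laws therefore converge weakly, with all their moments, to a law $\nu_l$. The conditional Chebyshev inequality gives (a).

By (8), part (a) applies to the matrix entries and to the trace of $\phi(h)\otimes\phi(h)$. For positive operators, convergence of the entries and of the trace implies convergence in trace norm. This continues the induction.

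The support of a centered Gaussian measure is the closed range of its covariance. For $l\ge2$, the support of $\nu_l$ is thus the closed span of $\mathbf 1$, $\phi(h)$, $U_k\phi(h)$ and $U'_k\phi(h)$, over $h\in\operatorname{supp}\nu_{l-1}$ and $\sigma_k>0$. For $l=1$, the input channels replace $\phi(h)$. Part (b) follows by induction. ∎

By the proof of Theorem 2, some fixed finite network has complete features $(a_c)$ and gates $(\phi'(h_j))$. Take $\lambda$ and $r$ for it from Lemma 8. By Lemma 10, with probability tending to one, each $a_c$ is within distance $r$ of a fixed positive fraction of the features in layer $L-1$ of the wide network. The same holds for the gates in layer $L$, even if we require $|v_j|\ge1$, since $v$ is independent of them.

Hence, for some constant $\kappa>0$, the wide network contains $\kappa m$ disjoint approximate copies of the feature family, and $\kappa m$ of the gate family. The operator $\Gamma^R$ is a sum of positive operators indexed by pairs of a gate and a feature. Therefore
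$$
m^{-2}\,\Gamma^R\succeq\kappa^2\lambda I_R .
$$
This proves Condition 1 with a constant $s>0$, with probability at least $1-\delta/2$, once $m$ and $K$ exceed fixed thresholds.

### E.2 Bounds on the Hessian, gradients and the predictor

We treat one sample at a time. We write $\mathcal P$ for any quantity bounded by $C(1+\rho+\log m)^{p'}$ with $p'=p'(d,L)$. We assume that $m$ is large enough for the finitely many such quantities below to be at most $\sqrt m$, and verify this in Section E.3. The events used in this subsection fail with total probability at most $\delta/2$.

At initialization, for all $l\in[L]$,
$$
\|W^{(l)}\|_{\rm op}^2+\sum_k\|V^{(l)}(k)\|_{\rm op}^2+|v|^2+\|a^{(l)}\|_{\mathcal A^m}^2\le Cm,
$$
$$
\max_j\|h_j^{(l)}\|_{\mathcal A}\le C\sqrt{\log m},\qquad\|G_{\theta_0}(u)\|_{\mathcal A}\le C .
$$
The bounds on the weights follow from Markov's inequality, since a standard Gaussian matrix of size at most $m\times m$ has expected squared operator norm $O(m)$. The bound on the features follows from Lemma 10. The bound on the preactivations uses Gaussian tails in Hilbert space and a union bound. The last bound uses $\mathbb E_v\|G_{\theta_0}(u)\|_{\mathcal A}^2=\|a^{(L)}\|^2_{\mathcal A^m}/m$.

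**Forward bounds.** For $l\ge2$, let $A_l:\mathcal A^m\to\mathcal A^m$ be the linear part of layer $l$. By (9), on $\mathcal B_\rho$ it has norm at most $C$, and it differs from its initial value by at most $C\rho/\sqrt m$. We claim that on $\mathcal B_\rho$,
$$
\|D_\theta h^{(l)}\|_{\rm op},\ \ \max_j\|h_j^{(l)}\|_{\mathcal A},\ \ \|D_\theta a^{(l)}\|_{\rm op}\le\mathcal P,\qquad\|a^{(l)}\|_{\mathcal A^m}\le C\sqrt m .\tag{12}
$$
We argue by induction on $l$. The chain rule and (9) give the first bound. Integrating it from $\theta_0$ gives the second. Then (8) bounds each $\phi'(h_j^{(l)})$ by $\mathcal P$, which gives the third. Integrating again gives the fourth. In particular, Lemma 9 yields (2) with a constant $M$.

**Backward bounds.** Let $g^{(l)}:\mathcal A^m\to\mathcal A$ be the derivative of the output with respect to $a^{(l)}$, and let $g_j^{(l)}$ be its restriction to channel $j$. The forward bounds give $\|g^{(l)}\|_{\rm op}\le\mathcal P$. We claim that on $\mathcal B_\rho$,
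$$
\max_j\|g_j^{(l)}\|_{\rm op}\le\mathcal P/\sqrt m .\tag{13}
$$

At initialization, the derivative of $a^{(L)}$ with respect to $a_j^{(l)}$ has the form $z\mapsto\mu z+Zz$. Here $\mu\in\mathcal A^m$, the operator $Z:\mathcal A\to\mathcal A^m$ is Hilbert–Schmidt, and $\|\mu\|_{\mathcal A^m}+\|Z\|_{\rm HS}\le\mathcal P$. To see this, start with $Z=0$ and with $\mu$ the $j$-th unit vector, and pass through the later layers. Pointwise matrices and gates preserve both parts. A spectral convolution maps $Z$ to a Hilbert–Schmidt operator. It maps $z\mapsto\mu z$ to an operator whose squared Hilbert–Schmidt norm is at most
$$
\frac Cm\sum_k\|V(k)\|_{\rm op}^2\sum_c\|\ell_k^R(\mu_c\,\cdot)\|_{\mathcal A^*}^2\le C\|\mu\|_{\mathcal A^m}^2 .
$$

The vector $v$ is independent of $\mu$ and $Z$. So $v^\top\mu$ and $v^\top Z$ are Gaussian in Hilbert spaces, with second moments $\|\mu\|_{\mathcal A^m}^2$ and $\|Z\|_{\rm HS}^2$. A union bound over $j$ and $l$ proves (13) at $\theta_0$.

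To extend it to the ball, let $\Delta$ denote the change from initialization, and let a subscript $0$ denote initial values. We show that $\|\Delta g^{(l)}\|_{\rm op}\le\mathcal P/\sqrt m$ by downward induction. This is clear for $g^{(L)}=v^\top/\sqrt m$. With $\Phi_l=\operatorname{diag}(\phi'(h^{(l)}))$, we have $g^{(l-1)}=g^{(l)}\Phi_lA_l$, so
$$
\Delta g^{(l-1)}=(\Delta g^{(l)})\Phi_lA_l+g_0^{(l)}(\Delta\Phi_l)A_l+g_0^{(l)}\Phi_{l,0}\,\Delta A_l .
$$
The first and third terms are at most $\mathcal P/\sqrt m$. By Cauchy–Schwarz over the channels, (8) and (12), the second is at most
$$
C\max_j\|g_{j,0}^{(l)}\|_{\rm op}\,\|\Delta\phi'(h^{(l)})\|_{\mathcal A^m}\le\mathcal P/\sqrt m .
$$
This proves (13).

**Hessian.** The second derivative of the output in unit directions $\xi,\xi'\in\Theta$ has two kinds of terms. In the first kind, a perturbation of a weight matrix, of the multipliers or of $v$ acts on a perturbation of the preceding features. Such a term carries an explicit factor $m^{-1/2}$, so it is at most $\mathcal P/\sqrt m$ by (9) and (12). The terms of the second kind are
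$$
\sum_jg_j^{(l)}\Big[\phi''(h_j^{(l)})\,D_\theta h_j^{(l)}[\xi]\,D_\theta h_j^{(l)}[\xi']\Big].
$$
They are at most $\mathcal P/\sqrt m$ by Lemma 1, (12), (13) and Cauchy–Schwarz. Thus Condition 2 holds with $\beta=\mathcal P/\sqrt m$.

### E.3 Proof of Theorem 4

With probability at least $1-\delta$, the quantities $s$, $M$ and $B$ can all be taken to be constants. Put $\eta=1/(20M^2)$. Then $H=O(\log K)$ and $\rho=O(\sqrt{\log K})$. The inequalities $\mathcal P\le\sqrt m$ and $768\beta BH\le s$ all follow from
$$
\sqrt m\ge C(\log K)\big(\sqrt{\log K}+\log m\big)^{p'},
$$
which holds when $m\ge C(\log K)^{p'+3}$ with a larger constant $C$. Theorem 1 gives the result. ∎
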